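# The Least Sampling Cost for the Optimum of a Linear Program with Binding Constraints and Spread-Out Solutions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The technology coefficients of a linear programming problem are unknown, and independent normal samples are taken to estimate its optimum value with relative error $\varepsilon$. Prékopa and Hou determined sample sizes for the estimator that solves the sampled problem. We ask whether a different use of the samples costs less. We assume that there are $n$ variables and a comparable number of constraints, that the optimum value is bounded, that the optimal solutions are spread out as in Prékopa's law of large numbers, and that all primal and dual constraints are binding. The prices of the observations are comparable, their variances are of order $\sigma^2$, and the sample sizes are positive and fixed in advance. For the sample optimum, the least cost is then of order $n^2+\sigma^2n\log n/\varepsilon^2$. Over all estimators it is of order $n^2+\sigma^2n/(\varepsilon^2\log^2n)$. An explicit estimator attains this order with no assumption on the condition number of the matrix.

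Keywords [1]: Stochastic programming, sample size, minimax estimation, information percolation, completely mixed game.

[1] AMS 2020 Subject Classification: 90C15, 62C20, 62F25, 91A05

## 1 Preliminaries

Let $A=(a_{ik})$ be an unknown $m\times n$ matrix, and let $\mu^{(0)}$ be the optimum value of the problem

$$
\begin{array}{l}
\max\ \mathbf 1^\top z\\
\text{subject to}\\
Az\le \mathbf 1,\quad z\ge0,
\end{array}\tag{1}
$$

where $\mathbf 1$ is a vector of ones. Write $\operatorname{val}(A)=\min_x\max_i(Ax)_i$, the minimum being over probability vectors. Problem (1) is bounded exactly when $v=\operatorname{val}(A)$ is positive, and then $\mu^{(0)}=1/v$. Dividing a pair of primal and dual optimal solutions by $\mu^{(0)}$ gives probability vectors $x,y$ with $Ax\le v\mathbf 1$ and $A^\top y\ge v\mathbf 1$.

We take $N_{ik}$ observations of $a_{ik}$, each normal with mean $a_{ik}$ and variance $\sigma_{ik}^2$, and each at price $C_{ik}$. All observations are independent. Let $\bar A=A+\xi$ be the matrix of sample means, and let $\mu$ be the optimum value of (1) with $\bar A$ in place of $A$.

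**Lemma 1.1** (Prékopa, 1972). *We have*
$$\min_k(\xi^\top y)_k\le \operatorname{val}(\bar A)-v\le\max_i(\xi x)_i .$$

Prékopa derived a law of large numbers from this inequality, under the condition that the solutions are spread out:

$$x_k\le L/n,\quad k=1,\dots,n,\qquad y_i\le L/m,\quad i=1,\dots,m. \tag{2}$$

Prékopa and Hou (2003) used the same inequality to obtain a convex programming problem for the sample sizes. For comparable $m$ and $n$, and variances of order $\sigma^2$, their method needs on the order of $\sigma^2n\log n/\varepsilon^2$ observations once $\varepsilon$ is small.

In their model the estimator is always $\mu$. We allow the estimator to be chosen too, and find the order of the least cost when the constraints are binding:

$$Ax=v\mathbf 1,\qquad A^\top y=v\mathbf 1. \tag{3}$$

Equations (3) hold for completely mixed games. They also hold whenever an optimal basis is known, after the rows with basic slack variables and the nonbasic columns have been deleted. In that case $m$ and $n$ are the sizes of the reduced problem.

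One logarithm is easy to save. If both players are restricted by (2), the value of $A$ is unchanged, and the value of $\bar A$ differs from it by at most $L\|\xi\|/\sqrt{mn}$. This leads to the order $\sigma^2n/\varepsilon^2$. The worst-case guarantees for sampling methods that find nearly optimal strategies are no smaller in $n$ and $\varepsilon$ (see Grigoriadis and Khachiyan, 1995, and the bandit algorithms of Audibert and Bubeck, 2010). Finer bounds depend on gaps or condition numbers (see Maiti, Jamieson and Ratliff, 2023, Jiang and Zhang, 2026). We show that under (2) and (3) a further factor $\log^2n$ can be saved, even for singular matrices, and that no more can be saved.

Logarithmic gains from estimating a smooth approximation without bias go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The closest matrix results known to us are those of Thépaut and Verzelen (2024) on Schatten norms and of Kong and Valiant (2018) on explained variance in regression. Like the latter authors, we approximate $\lambda$ by a function divisible by $\lambda^2$. The removal of bias by imaginary noise is also a known device (see Stefanski, Novick and Devanarayan, 2005). The sources of our lower bound are named in Section 3.

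Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, and $\nu=\sqrt m+\sqrt n$. We recall two standard facts (see Boucheron, Lugosi and Massart, 2013, Davidson and Szarek, 2001).

**Lemma 1.2.** *Let $G$ be a real $m\times n$ matrix of independent centered normal variables with variances at most $s^2$.*

*(a) For a smooth real function $\varphi$ with $\varphi(G)$ square integrable, $\operatorname{Var}\varphi(G)\le s^2E\sum_{i,k}(\partial_{ik}\varphi(G))^2$.*

*(b) For $\lambda\ge0$ we have $E\,e^{\lambda\|G\|}\le\exp(\lambda s\nu+\lambda^2s^2/2)$.*

## 2 Main Results

Fix $L>1$, $\kappa\ge1$ and a confidence level $1/2<\gamma<1$. We assume that $m/n$, all $C_{ik}$ and all $\sigma_{ik}/\sigma$ lie in $[1/\kappa,\kappa]$, where $\sigma>0$ is known. Let $\mathcal A$ be the set of matrices with $\mu^{(0)}\le2$ for which some probability vectors $x,y$ satisfy (2) and (3). The number 2 only fixes the scale. For an estimator $\hat\mu$, the sample size problem is

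$$
\begin{array}{l}
\min\ \sum_{i,k}C_{ik}N_{ik}\\
\text{subject to}\\
P\big((1-\varepsilon)\hat\mu\le\mu^{(0)}\le(1+\varepsilon)\hat\mu\big)\ge\gamma\quad\text{for every }A\in\mathcal A,\\
N_{ik}\ge1\ \text{ integers}.
\end{array}\tag{4}
$$

With $\hat v=1/\hat\mu$, the event in (4) is $|\hat v-v|\le\varepsilon v$.

**Theorem 2.1.** *Under these assumptions, let $0<\varepsilon\le1/6$ and $n\ge n_0(L,\kappa,\gamma)$. Up to factors depending only on $L,\kappa,\gamma$, the optimum value of problem (4) is*

*(a) $\displaystyle n^2+\frac{\sigma^2n\log n}{\varepsilon^2}$, if $\hat\mu$ is the sample optimum $\mu$;*

*(b) $\displaystyle n^2+\frac{\sigma^2n}{\varepsilon^2\log^2n}$, if we minimize over all estimators as well.*

We first construct the estimator for (b). Suppose that all $N_{ik}\ge2$. Let $a'_{ik}$ and $a''_{ik}$ be the means of two disjoint groups of $\lfloor N_{ik}/2\rfloor$ observations, and form the complex matrix $\hat Z$ with entries

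$$\hat z_{ik}=\frac{a'_{ik}+a''_{ik}}2+\mathrm i\,\frac{a'_{ik}-a''_{ik}}2 .$$

Then $\hat Z=A+\Xi$ with $\Xi=\Xi_1+\mathrm i\,\Xi_2$. The real matrices $\Xi_1,\Xi_2$ are independent, and each has independent centered normal entries with variances $\sigma_{ik}^2/(2\lfloor N_{ik}/2\rfloor)$. Let $s^2$ be an upper bound on these variances. Their exact values will not be needed.

Put $e=\mathbf 1/\sqrt m\in\mathbb R^m$, $f=\mathbf 1/\sqrt n\in\mathbb R^n$, $\Pi_1=I-ee^\top$ and $\Pi_2=I-ff^\top$. For a complex $m\times n$ matrix $Z$ define

$$
r=\Pi_1Zf,\qquad c=\Pi_2Z^\top e,\qquad
H=\begin{pmatrix}0&\Pi_1Z\Pi_2\\ \Pi_2Z^\top\Pi_1&0\end{pmatrix}.
$$

Transposition involves no conjugation. We regard $m$-vectors and $n$-vectors as lying in the first and the second block of $\mathbb C^{m+n}$, respectively. For $T>0$ introduce the entire functions

$$
g(\lambda)=\int_0^T\Big(1-\frac tT\Big)\sin t\lambda\,dt=\frac1\lambda-\frac{\sin T\lambda}{T\lambda^2},
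\qquad
h(\lambda)=\frac1T\int_0^T\cos t\lambda\,dt=1-\lambda g(\lambda).
$$

The estimator is

$$\hat v=\frac{\operatorname{Re}F(\hat Z)}{\sqrt{mn}},\qquad\text{where}\quad F(Z)=e^\top Zf-c^\top g(H)\,r. \tag{5}$$

It requires one evaluation of a matrix function.

**Theorem 2.2.** *Let $m,n$ be arbitrary, and let $A$ satisfy (3) with probability vectors $x,y$ and any real $v$. If $1\le\tau\le\nu$ and $T=\tau/(s\nu)$, then*

$$|E\hat v-v|\le\|x\|\,\|y\|\,\frac{s\nu}{\tau},\qquad
\sqrt{\operatorname{Var}\hat v}\le C\,\|x\|\,\|y\|\,s\,\tau^2e^{\tau},$$

*where $C$ is an absolute constant.*

*Proof.* Let $u=\sqrt n\,x-f$, $w=\sqrt m\,y-e$ and $B=\sqrt{mn}\,\|x\|\,\|y\|$. Since $u\perp f$ and $w\perp e$, we have $\|u\|\le\sqrt n\|x\|$ and $\|w\|\le\sqrt m\|y\|$. For any $Z$ put

$$p=r+Hu=\sqrt n\,\Pi_1Zx,\qquad q=c+Hw=\sqrt m\,\Pi_2Z^\top y .$$

Substitute $r=p-Hu$ and $c=q-Hw$ in (5). Using $H^\top=H$ and

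$$e^\top Zf+q^\top u+w^\top p-w^\top Hu=(e+w)^\top Z(f+u),$$

we obtain the identity

$$
F(Z)=\sqrt{mn}\,y^\top Zx+\frac{w^\top\sin(TH)\,u}{T}-q^\top h(H)u-w^\top h(H)p-q^\top g(H)p. \tag{6}
$$

The function $F$ is entire and grows at most exponentially. The distribution of $\Xi$ is unchanged on multiplication by a complex number of modulus 1. The mean value property therefore gives $EF(\hat Z)=F(A)$.

At $Z=A$, equations (3) give $p=q=0$. Also, $H$ is real symmetric there, so $\|\sin(TH)\|\le1$. By (6), $|F(A)-\sqrt{mn}\,v|\le B/T$, which is the first assertion.

For the variance, differentiate (6) at $Z=\hat Z$ in a complex direction of Frobenius norm 1, and denote derivatives by dots. We have

$$\|\dot H\|\le1,\qquad\|\dot p\|\le\sqrt n\|x\|,\qquad\|\dot q\|\le\sqrt m\|y\|.$$

By (3), we also have $\|p\|\le\sqrt n\|x\|\,\|\Xi\|$ and $\|q\|\le\sqrt m\|y\|\,\|\Xi\|$.

Put $K=\exp(T\|\Xi_2\|)$ and $R=T\|\Xi\|$. The real and imaginary parts of $H$ are symmetric. Hence $z(t)=e^{\mathrm itH}z(0)$ satisfies

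$$\frac d{dt}\|z\|^2=-2z^*(\operatorname{Im}H)z .$$

It follows that $\|e^{\mathrm itH}\|\le\exp(|t|\,\|\Xi_2\|)$, whatever the size of $A$. The directional derivative of $e^{\mathrm itH}$ is $\mathrm i\int_0^te^{\mathrm it'H}\dot He^{\mathrm i(t-t')H}dt'$, and has norm at most $|t|K$ for $|t|\le T$. By the integral formulas, $h(H)$ and $g(H)$ have norms at most $K$ and $TK/2$. Their derivatives have norms at most $TK/2$ and $T^2K/6$.

The derivatives of the five terms of (6) are thus bounded by

$$B,\qquad BK,\qquad BK(1+R/2),\qquad BK(1+R/2),\qquad BK(R+R^2/6).$$

Their sum is at most $BK(2+R)^2$. Lemma 1.2(a), applied to the matrix $(\Xi_1,\Xi_2)$, yields

$$\operatorname{Var}\operatorname{Re}F(\hat Z)\le s^2B^2\,(EK^4)^{1/2}\big(E(2+R)^8\big)^{1/2}.$$

Lemma 1.2(b) with $\lambda=4T$ gives $EK^4\le e^{4\tau+8}$. With $\lambda=1/(s\nu)$ it shows that $E(2+R)^8$ is at most a constant times $\tau^8$. The second assertion follows. □

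*Proof of Theorem 2.1.* For the upper bounds, take all $N_{ik}$ equal to an even number $N$, and put $s=\kappa\sigma/\sqrt N$. Condition (2) gives $\|x\|^2\le L/n$ and $\|y\|^2\le L/m$. By Lemma 1.1 and the normal tail bound,

$$|\operatorname{val}(\bar A)-v|\le C_1\sigma\sqrt{\frac{\log n}{Nn}}$$

with probability tending to 1. In Theorem 2.2 choose $\tau=\frac12\log\nu$. The ratio of the bound on the standard deviation to the bound on the bias is then $O(\nu^{-1/2}\log^3\nu)$. By Chebyshev's inequality,

$$|\hat v-v|\le\frac{C_2\,\sigma}{\sqrt{Nn}\,\log n} \tag{7}$$

with probability tending to 1. Both limits are uniform in $A$, $N$ and $\sigma$, and $C_1,C_2$ depend only on $L,\kappa$. In each case take the least positive even $N$ for which the right hand side is at most $\varepsilon/2$. Since $v\ge1/2$, this proves the upper bounds.

For the lower bounds, the constraints $N_{ik}\ge1$ force a cost of at least $mn/\kappa$. Put

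$$\iota_{ik}=N_{ik}/\sigma_{ik}^2,\qquad \mathcal I=\sum_{i,k}\iota_{ik}.$$

The cost is also at least $\sigma^2\mathcal I/\kappa^3$. If $\hat\mu=\mu$ satisfies the constraints of (4), Theorem 4.1 below gives $\mathcal I\ge n\log n/(16\varepsilon^2)$. If any estimator satisfies them, comparing $1/\hat\mu$ with 1 decides between $v=1-3\varepsilon$ and $v=1+3\varepsilon$ with probability at least $\gamma$. Theorem 3.1 below then gives $\mathcal I>c_0n/(\varepsilon^2\log^2n)$. □

## 3 The Case of an Arbitrary Estimator

We hide the sign of $v-1$ at the far end of a chain of random vectors, of length proportional to $\log n$. Chains are familiar from lower bounds for iterative methods (see Nemirovsky, 1992). To show that the sign stays hidden we use information percolation (see Polyanskiy and Wu, 2020, Abbe and Boix-Adserà, 2020).

In the usual form of that method, each link has a noisy observation of its own. Here all links are added together in each coefficient, and dividing the noise equally among them would lose a factor $\log n$ in the cost. We therefore divide the noise gradually, as the percolation proceeds.

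Let $I$ be a set of at least $m/2$ rows and $J$ a set of at least $n/2$ columns. Put

$$\ell=\lceil\log n\rceil,\qquad\rho=\min\{L-1,\tfrac12\},\qquad b=\frac{\rho}{5\sqrt\ell},\qquad\theta=\frac{3\varepsilon}{b^2},\qquad\delta=10^{-3}.$$

Let $\zeta_1,\dots,\zeta_\ell\in\mathbb R^m$ vanish outside $I$, and let $\eta_1,\dots,\eta_\ell\in\mathbb R^n$ vanish outside $J$. Their remaining components, and one more variable $\omega$, are independent uniform signs. Define

$$
S=\theta\Big(-b\,\zeta_1\mathbf 1^\top+\sum_{j=1}^{\ell}\zeta_j\eta_j^\top-\sum_{j=1}^{\ell-1}\zeta_{j+1}\eta_j^\top-b\,\omega\,\mathbf 1\eta_\ell^\top\Big). \tag{8}
$$

In Sections 3 and 4, every $o(1)$ refers to $n\to\infty$ and depends only on $L$ and $\kappa$.

**Lemma 3.1.** *With probability $1-o(1)$ there are probability vectors $x,y$ such that*

$$|nx_k-1|\le\rho,\quad|my_i-1|\le\rho\quad\text{for all }i,k,\qquad Sx=-3\varepsilon\omega\mathbf 1,\qquad S^\top y=-3\varepsilon\omega\mathbf 1 .$$

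*Proof.* If $\eta_j^\top x=b$ and $\zeta_j^\top y=b\omega$ for all $j$, the sums in (8) telescope and give the two equations. We construct $x$. The construction of $y$ is the same.

By Chebyshev's inequality, with probability $1-o(1)$ every componentwise product of one to four distinct $\eta_j$ has average over $J$ at most $n^{-1/3}$ in absolute value. Assume this event. For a unit vector $t=(t_0,\dots,t_\ell)$ put $X_k=t_0+\sum_jt_j\eta_j(k)$. Expanding the powers shows that the averages of $X_k^2$ and $X_k^4$ over $J$ are $1+o(1)$ and at most $3+o(1)$, uniformly in $t$. By Hölder's inequality, the average of $|X_k|$ is at least $1/2$ for large $n$.

Consider the vectors $\Delta$ supported on $J$ with $|\Delta_k|\le\rho/n$. Their images $(\mathbf 1^\top\Delta,\eta_1^\top\Delta,\dots,\eta_\ell^\top\Delta)$ form a compact convex set, whose support function at $t$ is

$$\frac\rho n\sum_{k\in J}|X_k|\ge\frac\rho4.$$

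This set therefore contains the ball of radius $\rho/4$. The point with first coordinate 0 and other coordinates $b-\eta_j^\top\mathbf 1/n$ has norm $\rho/5+o(1)$, so it is the image of some $\Delta$. Take $x=\mathbf 1/n+\Delta$. □

We write $\mathsf I$ for mutual information. The next inequality is known (see Polyanskiy and Wu, 2017), and we include its short proof.

**Lemma 3.2.** *Let $\omega$ and $X$ be signs with any joint distribution, and let $Y=aX+G$, where $G$ is an independent standard normal variable. Then $\mathsf I(\omega;Y)\le(1-e^{-a^2})\,\mathsf I(\omega;X)$.*

*Proof.* Let $f_\pm$ be the densities of $\pm a+G$, and let $f_t=tf_++(1-t)f_-$. Denote by $\varphi(t)$ the entropy of $f_t$ and by $\psi(t)$ the binary entropy. The Cauchy–Schwarz inequality gives

$$\frac{\varphi''(t)}{\psi''(t)}=t(1-t)\int\frac{(f_+-f_-)^2}{f_t}=1-\int\frac{f_+f_-}{f_t}\le1-\Big(\int\sqrt{f_+f_-}\Big)^2=1-e^{-a^2}.$$

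So $(1-e^{-a^2})\psi-\varphi$ is concave. Apply Jensen's inequality at $t=P(X=1\mid\omega)$. □

A row in $I$ or a column in $J$ will be called a *line*.

**Lemma 3.3.** *Let $Y$ be obtained from $S$ by adding independent centered normal errors with variances $\theta^2/p_{ik}$. Suppose that the $p_{ik}$ sum to at most $\delta$ along every line, and that $p_{ik}\le\delta n^{-1/4}$ on $I\times J$. Then $\mathsf I(\omega;Y)=o(1)$.*

*Proof.* We call the following variables *nodes*:

- the constant 1, at level 0;
- $\zeta_j(i)$ for $i\in I$, at level $2j-1$;
- $\eta_j(k)$ for $k\in J$, at level $2j$;
- $\omega$, at level $2\ell+1$.

Each line carries $\ell$ nodes. Each entry of $S$ is a sum of *terms*. A term is a product of two nodes of consecutive levels, with a coefficient of absolute value at most $\theta$. A node occurs in at most two terms of a given entry.

*Step 1: an exploration.* We define an auxiliary random process, independent of the values of the nodes. Initially only the constant node is *marked*, and it has rank 1. The $t$th node to be marked on a line receives rank $t$.

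At each step choose, by a fixed rule, an undeleted term with exactly one marked node. Suppose that it belongs to entry $(i,k)$ and that the marked node has rank $t$. Perform the following *trial*:

1. Delete the term.
2. Reduce the error variance of the entry by $\theta^2/(10t^2p_{ik})$.
3. Mark the other node with probability $\pi=1-\exp(-10t^2p_{ik})$.

Stop when $\omega$ is marked or no such term remains. An entry has at most one term containing the constant node and lies on at most two lines. Hence the fraction of its variance that is removed is at most $(1+4\sum_tt^{-2})/10<1$, and the process is well defined.

For a fixed state of the process, consider the experiment that reports the values of the marked nodes and, for each entry, the sum of its undeleted terms plus an independent normal error with its remaining variance. Let $\mathsf J$ be the information about $\omega$ in this experiment. Initially $\mathsf J=\mathsf I(\omega;Y)$.

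Consider one trial, and let $\mathsf J_1$ and $\mathsf J_0$ be the values of $\mathsf J$ after success and failure. The observation of entry $(i,k)$ can be written as a sum of two parts with independent errors. One part is the chosen term with the removed variance, and the other is what remains of the entry. Reporting both parts can only increase the information. Apply Lemma 3.2 to the first part, conditionally on all other reports, with the unmarked node as $X$. This gives

$$\mathsf J\le\mathsf J_0+\pi(\mathsf J_1-\mathsf J_0).$$

Thus the expectation of $\mathsf J$ does not decrease along the process.

If the process stops with $\omega$ unmarked, every remaining term has both or neither of its nodes marked. Changing the signs of all unmarked nodes then changes $\omega$ and no report, so $\mathsf J=0$. Consequently

$$\mathsf I(\omega;Y)\le(\log2)\,P(\omega\text{ is marked}). \tag{9}$$

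*Step 2: the ranks.* Give each line, and $\omega$, an independent Poisson process of rate 1. A trial that attempts to mark a node uses the next interval of length $10t^2p_{ik}$ in the process of that node's line, or of $\omega$. It succeeds if the interval contains a point. This realizes the process of Step 1.

For a line $V$, let $K_V$ be the minimum of $\ell$ and the number of its points in $[0,1]$. Then $E(K_V+1)^3\le15$. For crossing lines $V,V'$, write $p_{VV'}$ for the $p_{ik}$ of their common entry. Let $\mathcal G$ be the event that

$$\sum_{V'}p_{VV'}(K_{V'}+1)^3\le16\delta\quad\text{for every line }V.$$

Since $\sum_{V'}p_{VV'}^2\le\delta^2n^{-1/4}$, Hoeffding's inequality gives

$$1-P(\mathcal G)\le(m+n)\exp\big(-2n^{1/4}/(\ell+1)^6\big)=o(1).$$

On $\mathcal G$, no line uses its Poisson process beyond time 1. Indeed, if this holds before a trial, then each $V'$ has at most $K_{V'}$ marked nodes. The time used by any line $V$, including that trial, is therefore at most

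$$10\delta+20\sum_{V'}p_{VV'}\sum_{t\le K_{V'}}t^2\le330\delta<1.$$

So, if $r_V$ is the current number of marked nodes on $V$, then on $\mathcal G$ we have at all times

$$\sum_{V'}p_{VV'}(r_{V'}+1)^2\le16\delta\quad\text{for every line }V. \tag{10}$$

*Step 3: decay along the chain.* Stop the process also as soon as (10) fails. On $\mathcal G$ this changes nothing. For $1\le j\le2\ell$, let $M_j$ be the expected sum of the squared ranks of the marked nodes of level $j$ at the end. Put $M_{2\ell+1}=0$. Clearly $M_j\le(m+n)\ell^2$.

A marked node of rank $t$ on $V$ gives rise to at most one trial for each crossing line $V'$ and each adjacent level. Given the past, this trial contributes at most $10t^2p_{VV'}(r_{V'}+1)^2$ to the expected sum of squared ranks. The $r_{V'}$ never decrease, and (10) holds just before the last of these trials. Their contributions to one level therefore add up to at most $160\delta t^2$. Hence

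$$M_j\le0.16\,(M_{j-1}+M_{j+1}),\qquad2\le j\le2\ell .$$

It follows that $\max_{j'\ge j}M_{j'}\le0.32\max_{j'\ge j-1}M_{j'}$. Since $0.32<1/e$,

$$M_{2\ell}\le(m+n)\,\ell^2\,(0.32)^{2\ell-1}=o(1).$$

A node of level $2\ell$ and rank $t$ marks $\omega$ with probability at most $10\delta t^2$. So the probability in (9) is at most $1-P(\mathcal G)+10\delta M_{2\ell}=o(1)$. □

Let $\mathcal A_+$ and $\mathcal A_-$ consist of the matrices that satisfy (2) and (3) with strictly positive probability vectors $x,y$, and with $v=1+3\varepsilon$ and $v=1-3\varepsilon$, respectively. For $\varepsilon\le1/6$ both are subsets of $\mathcal A$.

**Theorem 3.1.** *There is $c_0=c_0(L,\kappa)>0$ with the following property. Let $0<\varepsilon\le1/6$, and let the sample sizes be any fixed positive integers with*

$$\mathcal I\le\frac{c_0\,n}{\varepsilon^2\log^2n}.$$

*Then every test between $\mathcal A_+$ and $\mathcal A_-$ is correct with probability at most $1/2+o(1)$ for some matrix in their union.*

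*Proof.* We may regard the variances as known, so that $\bar A$ is a sufficient statistic. Let $I$ consist of the rows with $\sum_k\iota_{ik}\le2\mathcal I/m$, and $J$ of the columns with $\sum_i\iota_{ik}\le2\mathcal I/n$. Then $|I|\ge m/2$ and $|J|\ge n/2$. Since $\theta=75\varepsilon\ell/\rho^2$, we can choose $c_0$ so that

$$2\theta^2\mathcal I\le\delta\min\{m,n\}. \tag{11}$$

The numbers $\theta^2\iota_{ik}$ then sum to at most $\delta$ along every line.

Call an entry of $I\times J$ *heavy* if $\theta^2\iota_{ik}>\delta n^{-1/4}$. A line has at most $n^{1/4}$ heavy entries. Let $W$ be independent of the signs, with independent centered normal entries of variance $\theta^2n^{1/4}/\delta$ in the heavy positions and zeros elsewhere.

Choose $x,y$ as functions of the signs according to Lemma 3.1, taking them uniform on the exceptional event. Define the random matrix

$$A=\mathbf 1\mathbf 1^\top+S+W+D,\qquad
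D=-(Wx)\mathbf 1^\top-\mathbf 1(W^\top y)^\top+(y^\top Wx)\mathbf 1\mathbf 1^\top .$$

We have $(W+D)x=0$ and $(W+D)^\top y=0$. So with probability $1-o(1)$ the matrix $A$ belongs to $\mathcal A_+\cup\mathcal A_-$ and has $v=1-3\varepsilon\omega$.

Each of $(Wx)_i$, $(W^\top y)_k$ and $y^\top Wx$ has second moment $O(\theta^2n^{-3/2})$. By (11),

$$E\sum_{i,k}\iota_{ik}D_{ik}^2=O(n^{-1/2}).$$

Given the signs and $W$, the relative entropy between the distributions of $\bar A$ and $\bar A-D$ is $\frac12\sum\iota_{ik}D_{ik}^2$. By Pinsker's inequality, $(\omega,\bar A)$ and $(\omega,\bar A-D)$ are at total variation distance $o(1)$.

Finally, $\bar A-D-\mathbf 1\mathbf 1^\top=S+(W+\xi)$ satisfies the assumptions of Lemma 3.3. Indeed, $p_{ik}=\theta^2\iota_{ik}$ outside the heavy positions, and $p_{ik}\le\min\{\theta^2\iota_{ik},\delta n^{-1/4}\}$ in them. By that lemma and Pinsker's inequality, no test recovers $\omega$ with probability greater than $1/2+o(1)$. This bounds the average success probability over $A$, and the theorem follows. □

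## 4 An Example for the Sample Optimum

We now show that the logarithm in the sample sizes of Prékopa and Hou is necessary for their estimator, whatever the allocation. The example has uniform optimal solutions. It uses the fact that the entries of matrices in $\mathcal A$ need not be bounded.

**Theorem 4.1.** *For any fixed positive sample sizes there is a matrix $A\in\mathcal A$, with $v=1$ and uniform $x,y$, such that with probability $1-o(1)$*

$$|\operatorname{val}(\bar A)-1|>\frac14\sqrt{\frac{n\log n}{\mathcal I}} .$$

*Proof.* Suppose first that $m\ge n$, and let $d=\lfloor n^{1/5}\rfloor$. Choose a set $I$ of $d$ rows with $\sum_k\iota_{ik}\le2\mathcal I/m$. For $i\in I$, the variance $t_i^2$ of $(\xi\mathbf 1/n)_i$ satisfies

$$t_i^2=\frac1{n^2}\sum_k\frac1{\iota_{ik}}\ge\frac1{\sum_k\iota_{ik}}\ge\frac m{2\mathcal I}.$$

Since $\sum_k\sum_{i\in I}E\xi_{ik}^2/t_i^2=dn^2$, some set $J$ of $d+1$ columns contributes at most $d(d+1)n$ to this sum.

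Define an $m\times n$ matrix $M$ as follows. For each $k\notin J$, one row outside $I$ represents the linear form $z_k-\mathbf 1^\top z/n$. One more row outside $I$ is minus the sum of these rows. All other rows are zero. Then $M\mathbf 1=0$ and $M^\top\mathbf 1=0$. So for every $\Lambda$, the matrix $A=\mathbf 1\mathbf 1^\top+\Lambda M$ satisfies (2) and (3) with $v=1$ and uniform $x,y$.

Fix $\xi$ and let $\Lambda\to\infty$. The value of $A+\xi$ stays bounded, by Lemma 1.1. Every limit point $z$ of the minimizing probability vectors therefore satisfies $Mz\le0$. As the rows of $M$ sum to zero, $Mz=0$. Thus

$$\liminf_{\Lambda\to\infty}\operatorname{val}(A+\xi)\ge1+\min_z\max_{i\in I}(\xi z)_i, \tag{12}$$

where $z$ ranges over the probability vectors with $z_k=1/n$ for $k\notin J$.

For such $z$, the vector $z-\mathbf 1/n$ is supported on $J$ and has norm at most $(d+1)/n$. Hence

$$E\max_z\max_{i\in I}\frac{(\xi(z-\mathbf 1/n))_i^2}{t_i^2}\le\frac{d(d+1)^3}{n}=o(1).$$

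The $d$ variables $(\xi\mathbf 1/n)_i/t_i$ are independent and standard normal, so their maximum exceeds $1+\sqrt{\log d}$ with probability $1-o(1)$. Consequently, with probability $1-o(1)$, the right hand side of (12) is at least $1+\sqrt{m\log d/(2\mathcal I)}$. Since $\log d\sim\frac15\log n$ and $1/10>1/16$, Fatou's lemma gives the assertion for a sufficiently large $\Lambda$.

If $m<n$, interchange rows and columns, and use $\log m\sim\log n$ and the identity $\operatorname{val}(2\,\mathbf 1\mathbf 1^\top-A^\top)=2-\operatorname{val}(A)$. □

## 5 Application in Game Theory

A two-person zero-sum game is *completely mixed* if every optimal strategy of either player is strictly positive (see Kaplansky, 1945). Its payoff matrix is then square and satisfies (3).

**Theorem 5.1.** *Fix $L>1$, and consider the completely mixed $n\times n$ games whose optimal strategies satisfy (2). Suppose that each payoff is observed $N\ge2$ times, with independent normal errors of known variance $\sigma^2$. There are positive constants $c_1,c_2$, depending only on $L$, with the following properties.*

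*(a) The estimator (5), with $\tau=\frac12\log\nu$, is within $c_2\sigma/(\sqrt{Nn}\log n)$ of the value with probability tending to 1, uniformly over these games.*

*(b) For large $n$, no estimator is within $c_1\sigma/(\sqrt{Nn}\log n)$ of the value with probability at least $2/3$ for all these games.*

*Proof.* Part (a) follows from Theorem 2.2 in the same way as (7), with $s^2=2\sigma^2/N$.

For (b), rescale so that $\sigma=1$, and put $\varepsilon=\sqrt{c_0}/(\sqrt{Nn}\log n)$. By Theorem 3.1, for large $n$ no estimator has error at most $\varepsilon$ with probability at least $2/3$ throughout $\mathcal A_+\cup\mathcal A_-$. The distribution of the observations is continuous in $A$, in total variation. So it suffices to approximate each $A\in\mathcal A_\pm$ by completely mixed games with the same $x,y,v$.

Let $U=(I_n-\mathbf 1y^\top)(I_n-x\mathbf 1^\top)$. This matrix has rank $n-1$, and its right and left kernels are spanned by $x$ and $y$. The coefficient of $t^{n-1}$ in $\det(A+tU)$ is therefore a nonzero multiple of $y^\top Ax=v\ne0$. Hence $A+tU$ is nonsingular for all small $t\ne0$. It satisfies (3) with the same positive $x,y$, and by complementary slackness these are its only optimal strategies. □

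The gains proved here are asymptotic, and we claim no advantage for small problems. Two cases remain open. Our lower bounds do not cover sample sizes chosen sequentially or at random. Also, if (3) is dropped from the definition of $\mathcal A$, Theorem 3.1 and the restricted game of Section 1 only place the second term of the least cost between the orders $\sigma^2n/(\varepsilon^2\log^2n)$ and $\sigma^2n/\varepsilon^2$.

## References

[1] Abbe, E. and E. Boix-Adserà. 2020. An Information-Percolation Bound for Spin Synchronization on General Graphs. *Annals of Applied Probability* **30**, 1066-1090.

[2] Audibert, J.-Y. and S. Bubeck. 2010. Regret Bounds and Minimax Policies under Partial Monitoring. *Journal of Machine Learning Research* **11**, 2785-2836.

[3] Boucheron, S., G. Lugosi and P. Massart. 2013. *Concentration Inequalities.* Oxford University Press, Oxford.

[4] Cai, T. T. and M. G. Low. 2011. Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional. *Annals of Statistics* **39**, 1012-1041.

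[5] Davidson, K. R. and S. J. Szarek. 2001. Local Operator Theory, Random Matrices and Banach Spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 317-366.

[6] Grigoriadis, M. D. and L. G. Khachiyan. 1995. A Sublinear-Time Randomized Approximation Algorithm for Matrix Games. *Operations Research Letters* **18**, 53-58.

[7] Jiang, J. and M. Zhang. 2026. An LP-Based Approach for Bilinear Saddle Point Problem with Instance-dependent Guarantee and Noisy Feedback. arXiv:2602.12513.

[8] Kaplansky, I. 1945. A Contribution to von Neumann's Theory of Games. *Annals of Mathematics* **46**, 474-479.

[9] Kong, W. and G. Valiant. 2018. Estimating Learnability in the Sublinear Data Regime. *Advances in Neural Information Processing Systems* **31**.

[10] Lepski, O., A. Nemirovski and V. Spokoiny. 1999. On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields* **113**, 221-253.

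[11] Maiti, A., K. Jamieson and L. J. Ratliff. 2023. Instance-dependent Sample Complexity Bounds for Zero-sum Matrix Games. *Proceedings of AISTATS 2023*.

[12] Nemirovsky, A. S. 1992. Information-Based Complexity of Linear Operator Equations. *Journal of Complexity* **8**, 153-175.

[13] Polyanskiy, Y. and Y. Wu. 2017. Strong Data-Processing Inequalities for Channels and Bayesian Networks. In *Convexity and Concentration*, Springer, 211-249.

[14] Polyanskiy, Y. and Y. Wu. 2020. Application of the Information-Percolation Method to Reconstruction Problems on Graphs. *Mathematical Statistics and Learning* **2**, 1-24.

[15] Prékopa, A. 1972. Laws of Large Numbers for Random Linear Programs. *Mathematical Systems Theory* **6**, 277-288.

[16] Prékopa, A. and X. Hou. 2003. A Data Mining Problem in Stochastic Programming. DIMACS Technical Report 2003-06.

[17] Stefanski, L. A., S. J. Novick and V. Devanarayan. 2005. Estimating a Nonlinear Function of a Normal Mean. *Biometrika* **92**, 732-736.

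[18] Thépaut, S. and N. Verzelen. 2024. Optimal Estimation of Schatten Norms of a Rectangular Matrix. *Annals of Statistics* **52**.
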